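\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\newcommand{\bm}[1]{\boldsymbol{#1}}
\newcommand{\bt}{{\bm\theta}}
\newcommand{\bu}{{\bm u}}
\newcommand{\bv}{{\bm v}}
\newcommand{\bs}{{\bm s}}
\newcommand{\ba}{{\bm a}}
\newcommand{\bw}{{\bm w}}
\newcommand{\bU}{{\bm U}}
\newcommand{\bV}{{\bm V}}
\newcommand{\bW}{{\bm W}}
\newcommand{\bG}{{\bm G}}
\newcommand{\E}{\mathbb E}
\newcommand{\I}{\mathbb I}
\newcommand{\dd}{\,{\rm d}}

\title{\bf An Elementary Proof of Asymptotic Normality\\ for Minimum Copula Divergence Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives an elementary proof that the $\alpha$-, $\beta$- and $\gamma$-minimum copula divergence estimators of Eguchi and Kato are asymptotically normal. Given one observation, its ranks and its empirical copula value are determined by binomial counts, so the ordinary delta method and central limit theorem suffice. The proof uses neither the weak convergence of the empirical copula process nor second derivatives in the parameter. It also corrects the asymptotic covariance: an exact calculation shows that the original formula fails for each of the three estimators. Short arguments establish power-boundedness for six common Archimedean and elliptical families in every dimension.
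\end{abstract}

\section{Introduction}

A copula is the joint distribution of a random vector whose coordinates have been transformed to be uniform. Ranks are unchanged by this transformation, so a parametric copula can be fitted without a model for the margins. One way is to bring the model copula close to the empirical copula, as in the minimum distance methods of \citet{tsukahara} and \citet{liebscher}. \citet{EK} measure closeness by three power divergences and call the result a minimum copula divergence estimator (MCDE). Their main theorem, Proposition 1, asserts that the three MCDEs are asymptotically normal. Their Proposition 2 bounds the estimating functions under a tail condition called power-boundedness. All our references to that work concern its arXiv text.

Although the limit theorem is finite-dimensional, the usual proof passes through a function space. It expands the gradient of the loss, shows that the Hessian converges, and invokes the weak convergence of the empirical copula process \citep{FRW,segers}. Eguchi and Kato argue in this way. So do \citet{OZ}, whose proof for a variant of the $\beta$-loss integrated against Lebesgue measure is the closest complete argument that we know. We replace these steps by the study of a single summand of the estimating equation. The resulting proof treats the three estimators together and needs no empirical process theory.

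The covariance printed in the original proposition is incorrect, so that statement cannot be proved literally. We prove all three parts with the correct covariance, for any dimension and any exponent, under an explicit version of the regularity conditions that the original leaves unspecified. Section 2 treats the copula models and their tails. Section 3 states the results and compares the proofs. Section 4 gives the counterexample to the printed covariance, and Section 5 concludes. The proof of the main theorem is Appendix 3, which does not depend on the other appendices.

\section{Copula models}

Let $\{C_\bt:\bt\in\Theta\}$ be a family of copulas on $[0,1]^d$, positive on $(0,1]^d$, where $\Theta\subset\mathbb R^m$ is open. We write
\[
\bs_\bt(\bu)=\nabla_\bt\log C_\bt(\bu).
\]
Inequalities between vectors are coordinatewise, and $K\ge1$ denotes a constant that may change from line to line. Every copula satisfies $C(\bu)\le\min_ju_j$ and the Lipschitz bound $|C(\bu)-C(\bv)|\le\sum_j|u_j-v_j|$. See \citet{joe} for these facts and for the families below.

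\subsection{Archimedean and elliptical models}

An Archimedean copula is determined by $\psi_\theta(C_\theta(\bu))=\sum_j\psi_\theta(u_j)$. Table \ref{gen} lists four generators, together with a function $\lambda_\theta$ used in Appendix 1. We also consider the Gaussian copula and the Student-$t$ copula with fixed degrees of freedom $\nu$, where $\bt$ consists of the correlations in a positive definite correlation matrix. All six families are identifiable and have positive densities on $(0,1)^d$.

\begin{table}[htbp]
\centering
\caption{Archimedean generators. For $d=2$, the Frank family also allows $\theta<0$.}\label{gen}
\vspace{2mm}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|c|}
\hline
 & $\theta$ & $\psi_\theta(t)$ & $\lambda_\theta(t)=-t\psi_\theta'(t)$\\
\hline
Clayton & $>0$ & $(t^{-\theta}-1)/\theta$ & $t^{-\theta}$\\
Gumbel & $>1$ & $(-\log t)^\theta$ & $\theta(-\log t)^{\theta-1}$\\
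Frank & $>0$ & $-\log\frac{e^{-\theta t}-1}{e^{-\theta}-1}$ & $1\big/\int_0^1e^{\theta tz}\dd z$\\
Joe & $>1$ & $-\log\{1-(1-t)^\theta\}$ & $(1-t)^{\theta-1}\big/\int_0^1(1-tz)^{\theta-1}\dd z$\\
\hline
\end{tabular}
\end{table}

\subsection{Power-boundedness}

\citet{EK} call a model \emph{power-bounded} if, for every $\epsilon>0$,
\begin{equation}\label{pb}
C_\bt(\bu)^\epsilon\,\|\bs_\bt(\bu)\|\le K_\epsilon\qquad(\bu\in(0,1]^d).
\end{equation}
The product then extends by zero to the faces $u_j=0$. They examine this property through limits at the origin for $d=2$. Appendices 1 and 2 prove it on the whole cube for all six families and every $d$, together with
\begin{equation}\label{tail}
C_\bt(t,\dots,t)\ge t^K/K\qquad(0<t<1).
\end{equation}
The constants are uniform over compact sets of parameters.

\section{Copula divergence estimators}

Let $\bm X_1,\dots,\bm X_n$ be a random sample with continuous margins $F_1,\dots,F_d$ and copula $C=C_{\bt_0}$, and put $\bs=\bs_{\bt_0}$. The unobserved vectors $\bV_i=(F_1(X_{i1}),\dots,F_d(X_{id}))$ are independent with distribution $C$. The pseudo-observations, the empirical copula and its observed values are
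\[
U_{ij}=\frac1{n+1}\sum_{k=1}^n\I(X_{kj}\le X_{ij}),\quad
\hat C(\bu)=\frac1{n+1}\sum_{k=1}^n\I(\bU_k\le\bu),\quad
Y_i=\hat C(\bU_i).
\]
The three MCDEs minimize, respectively,
\begin{align*}
L_\alpha(\bt)&=\frac1{\alpha(1-\alpha)}\sum_i\bigl\{\alpha C_\bt(\bU_i)-C_\bt(\bU_i)^\alpha Y_i^{1-\alpha}\bigr\},\\
L_\beta(\bt)&=\sum_i\Bigl\{\frac{C_\bt(\bU_i)^{\beta+1}}{\beta+1}-\frac{Y_iC_\bt(\bU_i)^\beta}{\beta}\Bigr\},\\
L_\gamma(\bt)&=-\frac1\gamma\,\frac{\sum_iY_iC_\bt(\bU_i)^\gamma}{\{\sum_iC_\bt(\bU_i)^{\gamma+1}\}^{\gamma/(\gamma+1)}}.
\end{align*}
Differentiation gives the estimating equation $\sum_i\bm S(\bU_i,\bt)=\bm0$, with
\begin{equation}\label{S}
\bm S(\bu,\bt)=q\bigl(\hat C(\bu),C_\bt(\bu)\bigr)\,\bigl\{\tau C_\bt(\bu)-\hat C(\bu)\bigr\}\,\bs_\bt(\bu)
\end{equation}
and the following choices of $q$ and $\tau$.
\begin{itemize}
\item {\bf $\alpha$-MCDE}: $\tau=1$ and $q(y,c)=\int_0^1(1-t+ty/c)^{-\alpha}\dd t$, so that
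\[
q(y,c)(c-y)=c^\alpha(c^{1-\alpha}-y^{1-\alpha})/(1-\alpha).
\]
\item {\bf $\beta$-MCDE}: $\tau=1$ and $q(y,c)=c^\beta$.
\item {\bf $\gamma$-MCDE}: $\tau=\hat\tau_\bt=\sum_iY_iC_\bt(\bU_i)^\gamma\big/\sum_iC_\bt(\bU_i)^{\gamma+1}$ and $q(y,c)=c^\gamma$.
\end{itemize}
In each case $q$ is continuous on $(0,1]^2$ and $q(c,c)=c^x$, where $x=0,\beta,\gamma$, respectively. At an exponent for which the displayed loss is undefined, the estimator is understood as a root of the estimating equation.

\subsection{Asymptotic normality}

We use the customary three kinds of regularity conditions. Here $N\subset\Theta$ is some closed ball centered at $\bt_0$, and $\hat\bt$ is the MCDE under consideration.
\begin{itemize}
\item[(R1)] \emph{Smoothness.} The gradient $\nabla_\bt C_\bt(\bu)$ is continuous on $N\times(0,1)^d$, and $C$ is differentiable at ${\rm d}C$-almost every $\bu$.
\item[(R2)] \emph{Consistency.} $\hat\bt\to\bt_0$ in probability.
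\item[(R3)] \emph{Domination.} $\sup_n\E M_n^p<\infty$ for some $p>1$, where
\[
M_n=\sup_{\bt\in N}\Bigl[q\bigl(Y_1,C_\bt(\bU_1)\bigr)\bigl\{1+\|\bs_\bt(\bU_1)\|\bigr\}\Bigr]\,
\sup_{\bt\in N}\bigl\{1+\|\nabla_\bt C_\bt(\bU_1)\|\bigr\}.
\]
\end{itemize}
The first half of (R1) holds when the second derivatives in $\bt$ are locally bounded, since the gradient is then a locally uniform limit of continuous difference quotients. The second half holds whenever $C$ has a density, since a Lipschitz function is differentiable almost everywhere by Rademacher's theorem. It also follows from the continuity of the partial derivatives assumed by \citet{segers}. Proposition \ref{prop3} below verifies all three conditions for the common models.

Put $\partial_jC=\partial C/\partial u_j$, taken as $0$ where $C$ is not differentiable, and define
\begin{equation}\label{h}
h(\bu,\bv)=\I(\bv\le\bu)-C(\bu)-\sum_{j=1}^d\partial_jC(\bu)\{\I(v_j\le u_j)-u_j\}.
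\end{equation}
Then $|h|\le d+1$ and $\E h(\bu,\bV_1)=0$. Let $\Gamma(\bu,\bv)=\E\{h(\bu,\bV_1)h(\bv,\bV_1)\}$. For a vector-valued function $\ba$, set
\begin{align*}
A_x[\ba]&=\int C(\bu)^{x+1}\ba(\bu)\ba(\bu)^\top\dd C(\bu),\\
\bm\phi_x[\ba](\bv)&=\int C(\bu)^x\ba(\bu)h(\bu,\bv)\dd C(\bu),\\
B_x[\ba]&=\iint C(\bu)^xC(\bv)^x\,\Gamma(\bu,\bv)\,\ba(\bu)\ba(\bv)^\top\dd C(\bu)\dd C(\bv).
\end{align*}
If $C^x\ba$ is integrable, then $\bm\phi_x[\ba](\bV_1)$ is bounded, with mean $\bm0$ and covariance $B_x[\ba]$. Finally, let
\[
\Sigma_x[\ba]=A_x[\ba]^{-1}B_x[\ba]A_x[\ba]^{-1},\qquad
\bar\bs=\frac{\int C^{\gamma+1}\bs\dd C}{\int C^{\gamma+1}\dd C}.
\]

\begin{proposition}\label{prop1}
Assume {\rm(R1)--(R3)} for the estimator in question, and assume that the matrix $A_x[\ba]$ in its covariance below is nonsingular. Then,
\begin{itemize}
\item[\rm(i).] $\sqrt n(\hat\bt_\alpha-\bt_0)\Longrightarrow N(\bm0,\Sigma_0[\bs])$,
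\item[\rm(ii).] $\sqrt n(\hat\bt_\beta-\bt_0)\Longrightarrow N(\bm0,\Sigma_\beta[\bs])$,
\item[\rm(iii).] $\sqrt n(\hat\bt_\gamma-\bt_0)\Longrightarrow N(\bm0,\Sigma_\gamma[\bs-\bar\bs])$.
\end{itemize}
More precisely, with $(x,\ba)=(0,\bs)$, $(\beta,\bs)$ and $(\gamma,\bs-\bar\bs)$, respectively,
\begin{equation}\label{lin}
\sqrt n(\hat\bt-\bt_0)=A_x[\ba]^{-1}\frac1{\sqrt n}\sum_{k=1}^n\bm\phi_x[\ba](\bV_k)+o_p(1).
\end{equation}
\end{proposition}

See Appendix 3 for the proof, which also shows that the integrals are finite. As Eguchi and Kato state, the limit in (i) is free of $\alpha$ and agrees with (ii) at $\beta=0$. Their covariance differs from ours in three respects.

First, they use $C(\bu\wedge\bv)-C(\bu)C(\bv)$ in place of $\Gamma$, which omits the effect of estimating the margins; see \citet{GS} for a comparison of the two kernels. Secondly, they have $C(\bu)^{2x}$ in place of $C(\bu)^xC(\bv)^x$. Thirdly, they have $\bs$ in place of $\bs-\bar\bs$ in (iii). Although $\hat\tau_{\hat\bt}$ tends to $1$, it fluctuates on the scale $n^{-1/2}$ and contributes to the limit.

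Our proof also covers known margins. If $\bU_i$ is replaced by $\bV_i$ throughout, the sum over $j$ disappears from \eqref{h}, and (i) holds exactly as originally printed.

\subsection{Robustness and regularity}

We next recover the boundedness result of Eguchi and Kato, with constants that do not depend on the sample.

\begin{proposition}\label{prop2}
Assume \eqref{pb} at $\bt$. Then $\bm S(\bu,\bt)$ is bounded uniformly in $\bu$, in the sample and in $n$
\begin{itemize}
\item[\rm(i).] for the $\alpha$-MCDE with $0<\alpha<1$,
\item[\rm(ii).] for the $\beta$-MCDE with $\beta>0$,
\item[\rm(iii).] for the $\gamma$-MCDE with $\gamma>0$.
\end{itemize}
\end{proposition}

For the same exponents, the regularity conditions follow from properties of the model alone.

\begin{proposition}\label{prop3}
Assume that the model is identifiable, that $C$ has a positive density, that $\nabla_\bt C_\bt(\bu)$ is continuous on $\Theta\times(0,1)^d$, and that \eqref{pb} and \eqref{tail} hold uniformly on $N$. Take an exponent as in Proposition \ref{prop2}, and minimize the loss over a compact neighborhood $\Theta_0$ of $\bt_0$. Then {\rm(R1)--(R3)} hold. In particular, this applies to the six families of Section 2.
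\end{proposition}

Both propositions are proved in Appendix 4.

\subsection{Comparison with other proofs}

A complete version of the original argument requires four things: the functional limit theorem for $\hat C$, the convergence of the Hessian, a justification for replacing the sum over the random points $\bU_i$ by an integral, and a linearization of $\hat C^{1-\alpha}$ that remains valid where $C$ is near zero. The last two do not arise for \citet{OZ}, whose integration measure is fixed and whose loss is linear in $\hat C$. They obtain the rank-corrected kernel $\Gamma$ for their estimator from the theorem of \citet{segers}, assuming three derivatives in $\bt$.

Appendix 3 dispenses with these four steps. We evaluate $\hat C$ only at the points $\bU_i$, where it is an explicit count, and we average by exchangeability. We expand only the residual $C_\bt-\hat C$ and never differentiate its weight, so no Hessian occurs. The nonlinearity of the $\alpha$-loss is absorbed exactly into that weight.

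The individual devices have earlier sources. The counts $Y_i$ are, up to normalization, those of \citet{GR}. Linearizing a rank given its own observation is familiar from \citet{hajek}, and our Step 3 is the projection argument of \citet{H48}. Expanding only the residual is standard for minimum distance estimators \citep{NM}. That a $\gamma$-estimator is a $\beta$-estimator with a free scale factor is shown for densities by \citet{KF}. Our contribution is to combine these devices into a direct proof for the MCDEs.

\section{A numerical example}

Consider the Farlie--Gumbel--Morgenstern model
\[
C_\theta(\bu)=u_1u_2\{1+\theta(1-u_1)(1-u_2)\},\qquad -1<\theta<1,
\]
at $\theta_0=0$, with $0<\alpha<1$ and $\beta=\gamma=1$. The model is polynomial, and each $\theta$-derivative of $\log C_\theta$ is bounded near $\theta_0$, so Proposition \ref{prop3} applies. Its consistency argument works on $[-1,1]$, and hence the minimization need not be restricted.

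Here $C(\bu)=u_1u_2$, $s(\bu)=(1-u_1)(1-u_2)$, $\bar s=1/16$, and
\[
h(\bu,\bv)=\{\I(v_1\le u_1)-u_1\}\{\I(v_2\le u_2)-u_2\}.
\]
Integrating $\I(z\le t)-t$ against $1-t$, $t(1-t)$ and $t$ gives, respectively,
\[
k_0(z)=\frac{(1-z)^2}2-\frac16,\qquad
k_1(z)=\frac1{12}-\frac{z^2}2+\frac{z^3}3,\qquad
k_2(z)=\frac16-\frac{z^2}2.
\]
On $[0,1]$ we have $\int k_0^2=\int k_2^2=1/45$, $\int k_1^2=17/5040$ and $\int k_1k_2=1/120$. The three asymptotic variances $\E\phi(\bV_1)^2/A^2$ are therefore $256/25$, $7225/784$ and $752000/74529$; see Table \ref{var}.

The original formula gives instead
\[
B_0=\Bigl(\frac1{20}\Bigr)^2-\Bigl(\frac1{36}\Bigr)^2,\qquad
B_1=\Bigl(\frac{31}{2520}\Bigr)^2-\Bigl(\frac1{120}\Bigr)^2,
\]
with $A_0=1/144$ and $A_1=1/900$. The resulting variances are $896/25$ for the $\alpha$-MCDE and $3250/49$ for the other two. Thus the printed formula fails in all three parts. Moreover, equal exponents need not give the $\beta$- and $\gamma$-MCDEs equal variances.

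\begin{table}[htbp]
\centering
\caption{Asymptotic variances at $\theta_0=0$.}\label{var}
\vspace{2mm}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|cc|}
\hline
 & $A$ & $\phi(\bv)$ & Correct & Printed\\
\hline
$\alpha$ & $1/144$ & $k_0(v_1)k_0(v_2)$ & 10.24 & 35.84\\
$\beta=1$ & $1/900$ & $k_1(v_1)k_1(v_2)$ & 9.22 & 66.33\\
$\gamma=1$ & $13/19200$ & $k_1(v_1)k_1(v_2)-\frac1{16}k_2(v_1)k_2(v_2)$ & 10.09 & 66.33\\
\hline
\end{tabular}
\end{table}

\section{Concluding remarks}

The MCDE losses evaluate the empirical copula at random points. This is an extra difficulty for a proof by empirical processes, but it is what reduces our proof to binomial counts. One derivative in the parameter is enough, and the expansion \eqref{lin} has a bounded influence function. We have verified (R2) and (R3) for the exponents of Proposition \ref{prop2}. For other exponents they remain hypotheses, as the regularity conditions do in the original theorem.

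\subsection*{Appendix 1}

We prove \eqref{pb} and \eqref{tail} for the families of Table \ref{gen}, with $\theta$ in a compact set. The two integrals in the table are bounded above and away from zero, and their $\theta$-derivatives are bounded. For Joe, the integral lies in $[1/\theta,1]$ and its derivative is at most $\int_0^1|\log(1-z)|\dd z=1$ in absolute value. The remaining factors are nonincreasing in $t$. Using $1-t\le-\log t\le1/t$ for Gumbel, we obtain in all four cases
\begin{equation}\label{lam}
\lambda_\theta(t)\le K\lambda_\theta(c),\qquad
|\partial_\theta\log\lambda_\theta(t)|\le K+|\log t|+|\log(1-t)|
\end{equation}
for $0<c\le t<1$. Write $\dot\psi_\theta=\partial_\theta\psi_\theta$. Since $\psi_\theta(t)=\int_t^1\lambda_\theta(z)\dd z/z$, it follows that, for $c\le t\le1$,
\[
|\dot\psi_\theta(t)|\le K\lambda_\theta(c)\int_c^1\frac{1+|\log z|+|\log(1-z)|}{z}\dd z
\le K\lambda_\theta(c)(1+\log^2c).
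\]
Take $c=C_\theta(\bu)\le\min_ju_j$. We may assume $c<1$, because $s_\theta(1,\dots,1)=0$. Differentiating the defining equation of the copula gives
\[
\lambda_\theta(c)\,s_\theta(\bu)=\dot\psi_\theta(c)-\sum_j\dot\psi_\theta(u_j).
\]
Hence $s_\theta(\bu)$ is continuous in $(\theta,\bu)$ and $|s_\theta(\bu)|\le K(1+\log^2c)$, which implies \eqref{pb}.

Next, take $k=dK$ with $K$ from \eqref{lam}. Then $\psi_\theta(t^k)=k\int_t^1\lambda_\theta(z^k)\dd z/z\ge d\,\psi_\theta(t)$. This says that $C_\theta(t,\dots,t)\ge t^k$, which gives \eqref{tail}.

\subsection*{Appendix 2}

Let $f_\bt$ be the Gaussian or Student-$t$ density with correlation matrix $R$, where $\bt$ ranges over a compact set. Put $\bm\ell_\bt=\nabla_\bt\log f_\bt$ and $Q=\bm z^\top R^{-1}\bm z$. Apart from a bounded term, $\bm\ell_\bt(\bm z)$ equals $-\nabla_\bt Q/2$ or $-(\nu+d)\nabla_\bt Q/\{2(\nu+Q)\}$, respectively. Since $\|\nabla_\bt Q\|\le KQ$, every moment of $\bm\ell_\bt$ under $f_\bt$ is bounded uniformly in $\bt$.

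The vector $\bm y$ of marginal quantiles of $\bu$ does not depend on $\bt$. By dominated convergence,
\[
\nabla_\bt C_\bt(\bu)=\int_{\bm z\le\bm y}\bm\ell_\bt(\bm z)f_\bt(\bm z)\dd\bm z,
\]
and this is continuous in $(\bt,\bu)$. H\"older's inequality bounds its norm by $K_\epsilon C_\bt(\bu)^{1-\epsilon}$ for $0<\epsilon<1$, which proves \eqref{pb}. For the Student-$t$ copula, $\bm\ell_\bt$ is bounded and $\epsilon=0$ is allowed.

For \eqref{tail}, it suffices by monotonicity to take $t\le1/2$. If $-y$ is the marginal quantile of order $t$, then $t\le e^{-y^2/2}$ or $t\le K(1+y)^{-\nu}$, respectively. On the cube $[-y-1,-y]^d$, the density is at least $e^{-Ky^2}/K$ or $(1+y)^{-\nu-d}/K$. Integrating over this cube gives \eqref{tail}.

\subsection*{Appendix 3}

This appendix proves Proposition \ref{prop1}. By (R2), we may reset $\hat\bt$ to $\bt_0$ when it lies outside $N$. We may also take the summands below to be exchangeable in $i$. This is automatic if $\hat\bt$ is symmetric in the observations; otherwise, shuffle the sample at random after computing $\hat\bt$. Steps 1--3 treat the $\alpha$- and $\beta$-MCDEs.

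\medskip\noindent
{\bf Step 1: an exact linear equation.} Put
\begin{gather*}
e_i=Y_i-C(\bU_i),\qquad
\bW_i=q\bigl(Y_i,C_{\hat\bt}(\bU_i)\bigr)\bs_{\hat\bt}(\bU_i),\\
\bG_i=\int_0^1\nabla_\bt C_\bt(\bU_i)\Big|_{\bt=\bt_0+t(\hat\bt-\bt_0)}\dd t.
\end{gather*}
Then $C_{\hat\bt}(\bU_i)-Y_i=\bG_i^\top(\hat\bt-\bt_0)-e_i$. By \eqref{S}, the estimating equation, which holds with probability tending to one, reads
\begin{equation}\label{exact}
\Bigl(\frac1n\sum_i\bW_i\bG_i^\top\Bigr)\sqrt n(\hat\bt-\bt_0)=\frac1n\sum_i\bW_i\sqrt n\,e_i.
\end{equation}

\medskip\noindent
{\bf Step 2: one summand.} Almost surely, the $\bm X_k$, the $\bU_k$ and the $\bV_k$ are ordered alike in each coordinate. Hence
\begin{equation}\label{count}
Y_1=\frac1{n+1}\sum_k\I(\bV_k\le\bV_1),\qquad
U_{1j}=\frac1{n+1}\sum_k\I(V_{kj}\le V_{1j}).
\end{equation}
Given $\bV_1$, these are within $1/n$ of binomial proportions with means $C(\bV_1)$ and $V_{1j}$. Since $C$ is almost surely differentiable at $\bV_1$, the ordinary delta method, applied conditionally on $\bV_1$, gives
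\begin{align*}
\sqrt n\,e_1&=\sqrt n\{Y_1-C(\bV_1)\}-\sum_j\partial_jC(\bV_1)\sqrt n(U_{1j}-V_{1j})+o_p(1)\\
&=Z_1+o_p(1),\qquad\text{where }Z_i=\frac1{\sqrt n}\sum_{k\ne i}h(\bV_i,\bV_k).
\end{align*}
Put $\bw=C^x\bs$. By \eqref{count}, (R2) and continuity, $\bW_1=\bw(\bV_1)+o_p(1)$ and $\bG_1=(C\bs)(\bV_1)+o_p(1)$. Therefore
\begin{equation}\label{diff}
\bW_1\bG_1^\top-(C^{x+1}\bs\bs^\top)(\bV_1)
\qquad\text{and}\qquad
\bW_1\sqrt n\,e_1-\bw(\bV_1)Z_1
\end{equation}
tend to zero in probability.

They also tend to zero in $L^1$. Indeed, a sum of $n$ independent, centered, uniformly bounded variables has $L^r$ norm $O(\sqrt n)$ for each finite $r$, as one sees by expanding an even power. Applied given $\bV_1$, this bounds $Z_1$ in every $L^r$. By \eqref{count} and the Lipschitz bound for $C$, it does the same for $\sqrt n\,e_1$. By (R3) and Fatou's lemma, $\bW_1$, $\bW_1\bG_1^\top$ and their limits are bounded in $L^p$. H\"older's inequality now bounds \eqref{diff} in $L^{p'}$ for $1<p'<p$, which gives uniform integrability.

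By exchangeability, the averages over $i$ of the differences \eqref{diff} tend to zero in $L^1$ too. So the matrix in \eqref{exact} converges in probability to $A_x[\bs]$ by the law of large numbers, and the right side equals $n^{-1}\sum_i\bw(\bV_i)Z_i+o_p(1)$.

\medskip\noindent
{\bf Step 3: projection.} Write $\bm\phi(\bv)=\int\bw(\bu)h(\bu,\bv)\dd C(\bu)$ and $\bm g(\bu,\bv)=\bw(\bu)h(\bu,\bv)-\bm\phi(\bv)$. Consider
\[
\bm R_n=\frac1n\sum_i\bw(\bV_i)Z_i-\frac{n-1}{n^{3/2}}\sum_k\bm\phi(\bV_k)
=\frac1{n^{3/2}}\sum_{i\ne k}\bm g(\bV_i,\bV_k).
\]
The function $\bm g$ has mean zero in each argument separately. If $\bw$ is bounded, two terms of the last sum are thus uncorrelated unless they have the same unordered pair of indices, and $\E\|\bm R_n\|^2=O(1/n)$. In general, $\bm R_n$ is linear in $\bw$, and its first expression together with $|h|\le d+1$ gives
\[
\E\|\bm R_n\|\le2(d+1)\int\|\bw\|\dd C.
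\]
Truncating $\bw$ therefore shows that $\E\|\bm R_n\|\to0$. Solving \eqref{exact} gives \eqref{lin}, and the central limit theorem gives (i) and (ii).

\medskip\noindent
{\bf Step 4: the $\gamma$-MCDE.} Regard $\hat\tau=\hat\tau_{\hat\bt}$ as one more parameter. Its definition is the extra equation $\sum_iC_{\hat\bt}(\bU_i)^\gamma\{\hat\tau C_{\hat\bt}(\bU_i)-Y_i\}=0$, and
\[
\hat\tau C_{\hat\bt}(\bU_i)-Y_i=\bG_i^\top(\hat\bt-\bt_0)+C_{\hat\bt}(\bU_i)(\hat\tau-1)-e_i.
\]
Hence \eqref{exact} holds after we append $C_{\hat\bt}(\bU_i)^\gamma$ to $\bW_i$, $C_{\hat\bt}(\bU_i)$ to $\bG_i$, and $\hat\tau-1$ to $\hat\bt-\bt_0$. Steps 2 and 3 apply unchanged with $\tilde\bs=(\bs^\top,1)^\top$ in place of $\bs$. The matrix $A_\gamma[\tilde\bs]$ is nonsingular, because its last diagonal entry is positive and has Schur complement $A_\gamma[\bs-\bar\bs]$. Thus
\[
A_\gamma[\tilde\bs]\,\sqrt n\begin{pmatrix}\hat\bt-\bt_0\\ \hat\tau-1\end{pmatrix}
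=\frac1{\sqrt n}\sum_k\bm\phi_\gamma[\tilde\bs](\bV_k)+o_p(1).
\]
Multiply on the left by $(I_m,-\bar\bs)$. Since $\int C^{\gamma+1}(\bs-\bar\bs)\dd C=\bm0$, the matrix becomes $(A_\gamma[\bs-\bar\bs],\bm0)$, while $\bm\phi_\gamma[\tilde\bs]$ becomes $\bm\phi_\gamma[\bs-\bar\bs]$. This gives \eqref{lin} and (iii).\qed

\subsection*{Appendix 4}

\noindent{\bf Proof of Proposition \ref{prop2}.}
As in the original argument, $0\le C_\bt,\hat C\le1$ bounds $\|\bm S\|$ by $C_\bt^\alpha\|\bs_\bt\|/(1-\alpha)$ in (i) and by $C_\bt^\beta\|\bs_\bt\|$ in (ii), and \eqref{pb} applies. In (iii), the bound is $\max(1,\hat\tau_\bt)C_\bt^\gamma\|\bs_\bt\|$, so we must also control $\hat\tau_\bt$. Put $t=1/(4d)$. For each $j$, at most $t(n+1)\le n/(2d)$ indices have $U_{ij}<t$. Hence at least $n/2$ indices have $\bU_i\ge(t,\dots,t)$, and $\hat\tau_\bt\le2C_\bt(t,\dots,t)^{-\gamma-1}$.\qed

\medskip\noindent{\bf Proof of Proposition \ref{prop3}.}
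Condition (R1) follows from the hypotheses and Rademacher's theorem.

For (R3), note that \eqref{pb} bounds $\nabla_\bt C_\bt=C_\bt\bs_\bt$, and that it bounds $M_n$ itself for the $\beta$- and $\gamma$-MCDEs. For the $\alpha$-MCDE we have $q\le1/(1-\alpha)$. Also, \eqref{tail} and \eqref{pb} with a small $\epsilon$ give $\|\bs_\bt(\bu)\|\le K(\min_ju_j)^{-1/4}$. Each $(n+1)U_{1j}$ is uniform on $\{1,\dots,n\}$, so $\E M_n^2\le K\sum_j\E U_{1j}^{-1/2}\le4dK$.

For (R2), let $\rho$ be continuous on $[0,1]^2$. By \eqref{count}, the Lipschitz bound and bounded convergence,
\[
\E\sup_{\bt\in\Theta_0}\bigl|\rho(Y_1,C_\bt(\bU_1))-\rho(C(\bV_1),C_\bt(\bV_1))\bigr|\to0.
\]
The Lipschitz bound and continuity in $\bt$ make $C_\bt(\bu)$ uniformly continuous on $\Theta_0\times[0,1]^d$. The law of large numbers on a finite net of $\Theta_0$ then shows that $n^{-1}\sum_i\rho(Y_i,C_\bt(\bU_i))$ converges in probability to $\int\rho(C,C_\bt)\dd C$, uniformly on $\Theta_0$. Consequently, $L_\alpha/n$, $L_\beta/n$ and $L_\gamma/n^{1/(\gamma+1)}$ converge uniformly in probability to continuous functions of $\bt$.

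For $\alpha$ and $\beta$, the limiting integrand is minimized exactly at $C_\bt(\bu)=C(\bu)$. For $\gamma$, H\"older's inequality shows that the limit is minimized exactly when $C_\bt$ is proportional to $C$, ${\rm d}C$-almost everywhere. Since $C$ has a positive density, and copulas are continuous with value $1$ at $(1,\dots,1)$, each case forces $C_\bt=C$. By identifiability, $\bt_0$ is the unique minimizer of the limit on the compact set $\Theta_0$, and (R2) follows.\qed

\begin{thebibliography}{99}

\bibitem[Eguchi and Kato(2025)]{EK}
Eguchi, S., and Kato, S. (2025).
\newblock Minimum copula divergence for robust estimation.
\newblock {\em arXiv preprint} arXiv:2502.16831.

\bibitem[Fermanian et al.(2004)]{FRW}
Fermanian, J.-D., Radulovi\'c, D., and Wegkamp, M. (2004).
\newblock Weak convergence of empirical copula processes.
\newblock {\em Bernoulli}, 10, 847--860.

\bibitem[Genest and Rivest(1993)]{GR}
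Genest, C., and Rivest, L.-P. (1993).
\newblock Statistical inference procedures for bivariate Archimedean copulas.
\newblock {\em Journal of the American Statistical Association}, 88, 1034--1043.

\bibitem[Genest and Segers(2010)]{GS}
Genest, C., and Segers, J. (2010).
\newblock On the covariance of the asymptotic empirical copula process.
\newblock {\em Journal of Multivariate Analysis}, 101, 1837--1845.

\bibitem[H\'ajek(1968)]{hajek}
H\'ajek, J. (1968).
\newblock Asymptotic normality of simple linear rank statistics under alternatives.
\newblock {\em The Annals of Mathematical Statistics}, 39, 325--346.

\bibitem[Hoeffding(1948)]{H48}
Hoeffding, W. (1948).
\newblock A class of statistics with asymptotically normal distribution.
\newblock {\em The Annals of Mathematical Statistics}, 19, 293--325.

\bibitem[Joe(2014)]{joe}
Joe, H. (2014).
\newblock {\em Dependence modeling with copulas}.
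\newblock CRC Press.

\bibitem[Kanamori and Fujisawa(2013)]{KF}
Kanamori, T., and Fujisawa, H. (2013).
\newblock Robust estimation under heavy contamination using enlarged models.
\newblock {\em arXiv preprint} arXiv:1311.5301.

\bibitem[Liebscher(2009)]{liebscher}
Liebscher, E. (2009).
\newblock Semiparametric estimation of the parameters of multivariate copulas.
\newblock {\em Kybernetika}, 45, 972--991.

\bibitem[Newey and McFadden(1994)]{NM}
Newey, W. K., and McFadden, D. (1994).
\newblock Large sample estimation and hypothesis testing.
\newblock In {\em Handbook of Econometrics}, Vol. 4, 2111--2245. Elsevier.

\bibitem[Okhrin and Zografos(2026)]{OZ}
Okhrin, O., and Zografos, K. (2026).
\newblock Minimum cumulative power divergence estimation with applications to copulas.
\newblock {\em arXiv preprint} arXiv:2611.12203.

\bibitem[Segers(2012)]{segers}
Segers, J. (2012).
\newblock Asymptotics of empirical copula processes under non-restrictive smoothness assumptions.
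\newblock {\em Bernoulli}, 18, 764--782.

\bibitem[Tsukahara(2005)]{tsukahara}
Tsukahara, H. (2005).
\newblock Semiparametric estimation in copula models.
\newblock {\em The Canadian Journal of Statistics}, 33, 357--375.

\end{thebibliography}
\end{document}
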